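\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\WW}{\mathcal{W}}

\title{Truthful Mechanisms to Locate Any Number of First-Come-First-Served Facilities with Insufficient Capacity on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to place $m$ facilities on $[0,1]$ when they cannot serve all $n$ agents, and seats are allocated by the equilibrium of a First-Come-First-Served game. We show that this equilibrium splits into independent processes on the level sets of one step function, and derive three results.

First, for any number of facilities and any capacities with sum less than $n$, a deterministic mechanism is dominant-strategy truthful if and only if, for every $r$, the $r$-th seat from the left follows a generalized median rule. Here ties in distance are broken from left to right, and truthfulness must hold for every ordering of coincident agents.

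Second, for facilities of equal capacity $k\ge2$ and shortfall $\Delta=n-mk$, the best truthful approximation ratio for the total distance travelled by the served agents is
\[
\Theta\Big(m^{\log_2(3/2)}\,\frac{k}{k-\Delta}\Big)\quad\text{if }1\le\Delta<k,
\]
and it is infinite if $\Delta\ge k$. A percentile mechanism attains the upper bound, even against a planner who also assigns the agents. The lower bounds hold for randomized mechanisms that are dominant-strategy truthful in expectation.

Third, for i.i.d.\ agents with a continuous, strictly increasing distribution function, and for any fixed number of facilities and capacity fractions, we give a formula for the limit Social Welfare. A percentile mechanism is then asymptotically optimal, whichever pure equilibrium is played.
\end{abstract}

\section{Introduction}

Facility location is a basic model of mechanism design without money \cite{PT}. Agents report their positions, a mechanism places the facilities, and no agent should profit from lying. In the Facility Location Problem with Scarce Resources (FLPSR), introduced by Aziz, Chan, Lee and Parkes \cite{ACLP}, there are fewer seats than agents and the designer cannot decide who gets them. The agents travel to the facilities, which admit them on a First-Come-First-Served (FCFS) basis.

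The theory for one facility rests on two facts. The dominant-strategy mechanisms are the generalized medians \cite{ACLP}. Moreover, the equilibrium is an optimal transport plan, which Auricchio and Zhang \cite{AZ} used to find asymptotically optimal mechanisms for Bayesian agents. For several facilities, the existing work \cite{ACZ,AZ} makes two simplifications. It tests truthfulness with the other agents' choices of facility held fixed. It also restricts attention to \emph{Equilibrium Stable} (ES) mechanisms, whose equilibria all have the same welfare on every input. The next example shows what happens when facilities compete for the same agents.

\medskip\noindent\textbf{Motivating example.}
Two facilities of capacity $k\ge2$ stand at $0$ and $0.59$, and $k-1$ agents live at each of these points. Three more agents live at $0.3$, $0.89$ and $1$. A planner would send the agent at $0.3$ to the left facility and the agent at $0.89$ to the right one, for a total distance of $0.6$. In equilibrium, the agent at $0.3$ takes the last seat on the right. The agent at $0.89$ must travel to $0$, and the total is $1.18$.

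Now move the left facility to $0.02$. The agent at $0.3$ switches to it, and the utility of the agent at $0.89$ jumps from $0.11$ to $0.7$. So the equilibrium need not be an optimal transport plan, and a small change of placement can greatly affect an agent through her competitors.

\medskip
We solve the model on the line with these interactions included, for any number of facilities.

\paragraph{Our Contribution.}
Throughout, $\alpha=\log_2(3/2)\approx0.585$.

In Section~\ref{sec:eq}, we decompose the FCFS game into independent levels. This shows that moving facilities toward an agent never hurts her, even after everybody responds, provided that ties are broken from left to right. It also shows that the cost of every pure equilibrium is at most $2m^\alpha-1$ times the transport cost. When $m$ is a power of two and capacities grow, this factor is tight even if the locations are chosen optimally.

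In Section~\ref{sec:char}, we characterize the deterministic dominant-strategy mechanisms, for arbitrary capacities with sum less than $n$ and under the tie conventions of Section~\ref{sec:prel}. They are the mechanisms in which each seat follows a generalized median. Neither anonymity, unanimity nor continuity is assumed.

In Section~\ref{sec:free}, we consider $m$ facilities of equal capacity $k\ge2$, and measure cost by the total distance of the served agents. With $\Delta=n-mk\ge1$, a dominant-strategy mechanism with bounded approximation ratio exists exactly when $\Delta<k$. The optimal ratio is then $\Theta(m^\alpha k/(k-\Delta))$, with or without randomization.

In Section~\ref{sec:bayes}, we consider i.i.d.\ agents with a continuous, strictly increasing distribution function. We compute the limit welfare of every placement and obtain an asymptotically optimal percentile mechanism for every fixed $m$ and all capacity fractions. All proofs are in the Appendix.

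\paragraph{Related Work.}
Generalized medians go back to Moulin \cite{Mou} and to Border and Jordan \cite{BJ}. Aziz et al.\ \cite{ACLP} proved that they are the dominant-strategy mechanisms for one facility of capacity less than $n$, and left several facilities open. Auricchio, Clough and Zhang \cite{ACZ} showed that percentile mechanisms \cite{SBS} are truthful when the others' choices of facility are fixed. They also gave conditions for these mechanisms to be ES and computed their welfare ratios. Auricchio and Zhang \cite{AZ} studied the Bayesian problem for one and two facilities. They asked about more facilities and about dependent agents.

In a different model, the mechanism assigns the agents according to their reports \cite{ACLLW}. For $n=mk$ and $m\ge2$, Auricchio, Wang and Zhang \cite{AWZ} proved that the best deterministic anonymous truthful ratio in that model is of order $n$. Under FCFS we obtain $2m^\alpha-1$ against the same benchmark, for every $k$. The improvement is possible because order of arrival depends on true distances. For one facility, our cost is the objective with outliers of Deligkas et al.\ \cite{DEKST}, although in their model every agent can use the facility. Our factor $\rho$ and our threshold $\Delta<k$ reduce to theirs when $m=1$.

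FCFS equilibria are stable matchings for distance preferences, as in \cite{HHP}. Echenique, Root and Sandomirskiy \cite{ERS} relate such matchings to transport problems with concave costs. Splitting a matching on the line into levels is a known device \cite{ABKKS,HJW}, and the operations that we apply to a level are the sieves of signal processing \cite{BCPL}. The exponent $\alpha$ and the Cantor-type instance come from the analysis of greedy matching by Reingold and Tarjan \cite{RT}, which Theorem~\ref{thm:ot} adapts to capacities and unserved agents. Our contribution lies in the incentive theory and in the resulting bounds for mechanisms.

\section{Preliminaries}\label{sec:prel}

\paragraph{The FLP with Scarce Resources.}
The agents' positions are $\vec x\in[0,1]^n$. The facilities have positive integer capacities $k_1,\dots,k_m$ with sum $K\le n$, and $\Delta=n-K$ is the \emph{shortfall}. A placement $\vec y\in[0,1]^m$ puts $k_j$ \emph{seats} at $y_j$. We write $\kappa_{\vec y}(A)$ for the number of seats in a set $A$, and $s_1(\vec y)\le\dots\le s_K(\vec y)$ for the positions of the seats.

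In the FCFS game, every agent sees $\vec y$ and picks a facility. Facility $j$ admits its closest applicants, up to $k_j$ of them. An admitted agent has utility $1-|x_i-y_j|$, and the others have utility $0$. The Social Welfare (SW) is the sum of the utilities.

A \emph{greedy run} repeatedly matches a waiting agent and a free seat at minimum distance, until all seats are taken. Its \emph{cost} is the sum of these distances.

\begin{lemma}\label{lem:greedy}
However the facilities break ties, the SW of a pure Nash equilibrium equals $K$ minus the cost of some greedy run.
\end{lemma}

\paragraph{Basic Assumptions.}
To define utilities in the presence of ties, we select one equilibrium. Agents at the same point are ordered by a \emph{queue}. One agent has \emph{priority} over another at a seat if she is closer to it, or equally close and further left, or at the same point and earlier in the queue.

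The \emph{selected run} is the greedy run that, at each distance, first matches agents to seats on their right and then to seats on their left, always in queue order. By construction,
\begin{equation}\label{eq:P}
\begin{gathered}
\text{if agent $i$ has priority over the holder of a seat at $s$,}\\
\text{then $i$ holds a seat at distance at most $|x_i-s|$.}
\end{gathered}
\end{equation}
Hence the selected run is a Nash equilibrium. We denote its utilities by $u_i(\vec x,\vec y)$ and its cost by $C(\vec x,\vec y)$. The cost does not depend on the queues.

\paragraph{Mechanism Design.}
A deterministic mechanism is a map $M:[0,1]^n\to[0,1]^m$. We use the dominant-strategy notion of \cite{ACLP}, imposed for all queues. Thus $M$ is \emph{truthful} if
\[
u_i\big(\vec x,M(x_i,\hat x_{-i})\big)\ \ge\ u_i\big(\vec x,M(z',\hat x_{-i})\big)
\]
for every agent $i$, all true positions $\vec x$, all queues, all reports $\hat x_{-i}$ of the others, and every misreport $z'$. A randomized mechanism is \emph{truthful in expectation} if the inequality holds for expected utilities.

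A \emph{generalized median} is a function
\[
g(\vec x)=\min_{S\subseteq[n]}\max\big(\{a_S\}\cup\{x_i:i\in S\}\big)
\]
with constants $a_S\in[0,1]$. The order statistics $x_{(1)}\le\dots\le x_{(n)}$ are examples. A \emph{percentile mechanism} puts each facility $j$ at $x_{(r_j)}$ for a fixed rank $r_j$.

\paragraph{Optimal Transport.}
Let $T(\vec x,\vec y)$ be the least total distance of an assignment that fills all seats with distinct agents. It equals $n$ times the partial Wasserstein distance between $\frac1n\sum_i\delta_{x_i}$ and $\frac1n\sum_jk_j\delta_{y_j}$. We use two benchmarks:
\[
\OPT_T(\vec x)=\min_{\vec y}T(\vec x,\vec y)\ \le\ \OPT(\vec x)=\inf_{\vec y}C(\vec x,\vec y).
\]
A mechanism is \emph{$\Gamma$-approximate} if $\EE[C(\vec x,M(\vec x))]\le\Gamma\cdot\OPT(\vec x)$ for every $\vec x$.

\section{The Equilibria of the FCFS Game}\label{sec:eq}

\subsection{Decomposing the Game into Levels}

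Define the \emph{height function} and its level sets by
\[
h(t)=\kappa_{\vec y}((-\infty,t])-\#\{i:x_i\le t\},\qquad E_\ell=\{t\in\RR:h(t)\ge\ell\}\quad(\ell\in\mathbb Z).
\]
Let $E$ be a finite union of intervals. Its \emph{gaps} are the connected components of its complement, and its \emph{pieces} are its components and its gaps. To \emph{flip} a bounded piece is to fill it if it is a gap, and to delete it if it is a component. In both cases it merges with its two neighbours. A \emph{sieve run} on $E$ flips a shortest bounded piece until none is left. Its cost is the total length flipped.

\begin{theorem}\label{thm:sieve}
Every greedy run induces a sieve run on each $E_\ell$. Its cost is the sum of the costs of these sieve runs.
\end{theorem}

Filling short gaps and deleting short components both preserve inclusion between sets. This lets us compare two placements without following the agents who switch facility.

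\begin{theorem}\label{thm:mono}
Suppose that $s_r(\vec y)$ lies between $x_i$ and $s_r(\vec y\,')$ for every $r\in[K]$. Then $u_i(\vec x,\vec y)\ge u_i(\vec x,\vec y\,')$.
\end{theorem}

The convention on ties matters here. Put agents $1$ and $3$ at $0.5$, agent $2$ at $0.1$, and two seats at $0.3$ and $s$. If all ties were broken by index, agent $3$ would be served for $s=0.8$ but not for $s=0.6$.

\subsection{The Connection with Optimal Transport}

The \emph{overlap} $w$ of $(\vec x,\vec y)$ is the least positive integer such that no $E_\ell$ has more than $w$ finite left endpoints. Left endpoints are facility positions, so $w\le m$.

\begin{theorem}\label{thm:ot}
The cost of every greedy run lies between $T(\vec x,\vec y)$ and $(2w^\alpha-1)\,T(\vec x,\vec y)$.
\end{theorem}

For $m=1$ this is the transport identity of \cite{AZ}. The overlap is also small when the ranks of a percentile mechanism are far apart.

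\begin{corollary}\label{cor:overlap}
Let all capacities equal $k$, let $\varepsilon>0$, and let a percentile mechanism satisfy $r_{j+1}-r_j\ge(1+\varepsilon)k$ for all $j<m$. Then its output on every $\vec x$ has overlap at most $\lceil1/\varepsilon\rceil$.
\end{corollary}

Up to rounding, $\varepsilon=1$ is the gap condition that defines the ES mechanisms studied in \cite{AZ}. It gives $w=1$, so that every equilibrium has the optimal transport cost. In general, however, the loss in Theorem~\ref{thm:ot} cannot be avoided by a better choice of locations.

\begin{theorem}\label{thm:tight}
Let $m$ be a power of two and let $\varepsilon>0$. For every sufficiently large common capacity $k$ and every $n\ge mk$, there is a profile $\vec x$ with $\OPT_T(\vec x)>0$ on which every greedy run of every placement costs at least $(2m^\alpha-1-\varepsilon)\,\OPT_T(\vec x)$.
\end{theorem}

\section{Characterizing the Truthful Mechanisms}\label{sec:char}

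Theorem~\ref{thm:mono} gives a sufficient condition for truthfulness. For the converse, we choose the true positions of the other agents so that the utility of one agent reveals how many seats lie in a given interval.

\begin{lemma}\label{lem:test}
Let $K<n$ and let $M$ be deterministic and truthful. Fix $i$ and $\hat x_{-i}$, and write $\kappa_z=\kappa_{M(z,\hat x_{-i})}$. Let $z\in[a,b]\subseteq[0,1]$ satisfy $z-a\le b-z$, and suppose that $a=0$ or $2a>z$. Then
\[
\kappa_z([a,b])\ge\kappa_{z'}([a,b])\qquad\text{for every }z'\in[0,1].
\]
The mirror statement, obtained through $t\mapsto1-t$, also holds.
\end{lemma}

\begin{theorem}\label{thm:char}
Let $m$ and $k_1,\dots,k_m$ be arbitrary, with $K<n$. A deterministic mechanism $M$ is truthful if and only if $s_r\circ M$ is a generalized median for every $r\in[K]$. The condition is also sufficient when $K=n$.
\end{theorem}

In particular, every percentile mechanism is truthful when the agents respond to the placement. With equal capacities, the truthful mechanisms are the $m$-tuples of generalized medians, up to relabelling the facilities.

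The characterization also applies to dependent agents. For exchangeable priors, it reduces the design problem to choosing $n+1$ constants per seat, or per facility when capacities are equal.

\begin{corollary}\label{cor:exch}
Let $K<n$ and let the positions have any exchangeable joint law. For every deterministic truthful mechanism, there is one with at least the same expected SW in which each seat has the form $\min_{0\le r\le n}\max\{b_r,x_{(r)}\}$, where $x_{(0)}=0$ and the $b_r$ are constants.
\end{corollary}

\section{The Best Mechanism without a Prior}\label{sec:free}

In this section all capacities equal $k$, so $n=mk+\Delta$. For $0\le\Delta<k$, set
\[
\lambda=\Big\lceil\frac{k-\Delta}2\Big\rceil,\qquad \rho=\max\Big\{1,\frac{k-\lambda}{\lambda}\Big\}\le\frac{k+\Delta}{k-\Delta}.
\]
The \emph{block median mechanism} is the percentile mechanism with ranks $r_j=(j-1)k+\Delta+\lambda$.

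\begin{theorem}\label{thm:ratio}
Let all capacities equal $k\ge2$, and let $\bar m$ be the largest power of two with $\bar m\le m$.
\begin{enumerate}
\item[(i)] If $0\le\Delta<k$, the block median mechanism is truthful. Every greedy run of its output costs at most $\rho\,(2m^\alpha-1)\,\OPT_T(\vec x)$.
\item[(ii)] If $1\le\Delta<k$, every $\Gamma$-approximate mechanism that is truthful in expectation has
\[
\Gamma\ \ge\ \max\Big\{1,\frac{\Delta}{k-\Delta}\Big\}\,(2\bar m^\alpha-1).
\]
\item[(iii)] If $\Delta\ge k$, no mechanism that is truthful in expectation is $\Gamma$-approximate for a finite $\Gamma$.
\end{enumerate}
\end{theorem}

For $1\le\Delta<k$, the optimal ratio therefore lies between $\frac13$ and $4$ times $m^\alpha k/(k-\Delta)$, for either benchmark. When $m$ is a power of two, the bounds coincide in two cases. The optimal ratio is exactly $2m^\alpha-1$ if $\Delta=1$ and $k$ is even, and exactly $(k-1)(2m^\alpha-1)$ if $\Delta=k-1$.

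\section{The Optimal Mechanism for Bayesian Agents}\label{sec:bayes}

Knowing the distribution removes the obstacle of Theorem~\ref{thm:ratio}(iii) in the limit. Fix $q_1,\dots,q_m>0$ with sum $Q<1$, and let $k_j=\lfloor q_jn\rfloor$. Let the positions be i.i.d.\ on $[0,1]$, with a continuous distribution function $F$ that is strictly increasing on $[0,1]$. Define
\[
H_{\vec y}(t)=\sum_{j:\,y_j\le t}q_j-F(t),\qquad \WW(\vec y)=\int_{-1}^{1}c\big(\{H_{\vec y}\ge\ell\}\big)\,d\ell ,
\]
where $c(E)$ is the cost of a sieve run on $E$. The proof below shows that the choice of run matters for only finitely many $\ell$.

\begin{theorem}\label{thm:bayes}
Under these assumptions, $\WW$ is continuous on $[0,1]^m$. Almost surely,
\[
\frac{SW}{n}-\big(Q-\WW(\vec y)\big)\longrightarrow0
\]
uniformly over all placements $\vec y$ and all their pure Nash equilibria. If $\vec y^{\,*}$ minimizes $\WW$, the percentile mechanism with ranks $r_j=\lfloor F(y^*_j)(n-1)\rfloor+1$ is truthful. The ratio between the expected optimal SW and the expected SW of its worst pure equilibrium tends to $1$.
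\end{theorem}

For two facilities with $q_1+q_2>2/3$, Auricchio and Zhang \cite{AZ} show that no ES percentile mechanism is optimal. Theorem~\ref{thm:bayes} attributes this loss to the demand that all equilibria agree exactly on every input. For Bayesian agents, their welfare almost surely differs by $o(n)$ at every placement.

\section{Conclusions and Future Works}

We characterized the deterministic dominant-strategy mechanisms for any number of scarce FCFS facilities on a line. For equal capacities we found the optimal approximation ratio up to an absolute constant, and for i.i.d.\ agents we found an asymptotically optimal mechanism.

Our characterization and the lower bounds of Theorem~\ref{thm:ratio} use truthfulness against arbitrary reports of the others. They do not cover the weaker notion in which the others are assumed to be honest. It also remains to characterize randomized mechanisms, to find the exact constant in Theorem~\ref{thm:ratio} for all parameters, and to minimize $\WW$ in time polynomial in $m$.

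\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
In an equilibrium, an empty seat is at distance $1$ from every unserved agent. Since $K\le n$, we can fill all empty seats with unserved agents without changing any utility. The SW is then $K$ minus the total distance.

No agent and seat are strictly closer to each other than both are to their partners, where an unserved agent has distance $\infty$. Otherwise the agent would profit from choosing the facility of that seat. So a shortest matched pair is a closest pair overall. Remove it and repeat.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
At each stage, define $h$ and $E_\ell$ from the free seats and the waiting agents. Matches at distance zero come first and do not change $h$. After them, the upward jumps of $h$ are exactly the free seats, and the downward jumps are exactly the waiting agents. So each bounded piece of each $E_\ell$ has a free seat at one end and a waiting agent at the other.

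Let an agent at $a$ and a seat at $s$ be the next pair matched. No waiting agent or free seat lies strictly between them, so $h$ has a constant value $v$ there. If $a<s$, then $[a,s)$ is a gap of $E_{v+1}$, and the match raises $h$ by one on it. If $s<a$, then $[s,a)$ is a component of $E_v$, and the match lowers $h$ by one on it. In both cases one piece of one level is flipped and the other levels are unchanged. The piece is a shortest one because the pair is a closest one.

At the end no seat is free, so $h$ is non-increasing and no bounded piece remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $z=x_i$, and let $h,h'$ be the height functions of $\vec y,\vec y\,'$. The hypothesis gives $h\le h'$ on $(-\infty,z)$ and $h\ge h'$ on $[z,\infty)$.

List in increasing order the positive distances between an agent and a facility of either placement. For each such $d$, the selected run acts on every level by two operations. It first fills all gaps of length at most $d$, and then deletes all components of length at most $d$. Indeed, no shorter piece is left at that stage, and a flip creates only a longer piece.

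Both operations preserve an inclusion $A\subseteq B$. A gap of $B$ longer than $d$ lies in a gap of $A$ longer than $d$. A component of $A$ longer than $d$ lies in a component of $B$ longer than $d$.

Fix a level, and let $E,E'$ be its sets in the two runs. We claim that, as long as $z$ is the right endpoint of a component of $E$, it is also one for $E'$, and
\[
E\subseteq E'\ \text{ on }(-\infty,z),\qquad E'\subseteq E\ \text{ on }[z,\infty).
\]
This holds initially. Suppose that it holds before an operation that leaves $z$ an endpoint of $E$. The component of $E'$ that ends at $z$ contains that of $E$, and the gap of $E'$ that starts at $z$ contains that of $E$. So neither is flipped, and $z$ remains an endpoint of $E'$. No piece has $z$ in its interior, so the operation acts separately on the two half-lines and preserves both inclusions. This proves the claim.

Flips never create endpoints, and the number of agents waiting at $z$ is the number of levels in which $z$ is a right endpoint. Hence, after the matches at distance zero and after each stage $d$, no more agents wait at $z$ under $\vec y$ than under $\vec y\,'$. They are served in queue order. So if $i$ is served within distance $d$ under $\vec y\,'$, the same holds under $\vec y$.
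\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ot}]
The lower bound holds by definition. For the upper bound, take an optimal assignment and let $U(t)$ count its unassigned agents in $(-\infty,t]$. At least $|h(t)+U(t)|$ assigned pairs are separated by $t$. As $U$ is non-decreasing, $\{-U\ge\ell\}=(-\infty,\theta_\ell)$ for some $\theta_\ell\in[-\infty,\infty]$. Therefore
\[
T(\vec x,\vec y)\ge\int_\RR|h+U|\,dt=\sum_\ell\big|E_\ell\,\triangle\,(-\infty,\theta_\ell)\big|.
\]
By Theorem~\ref{thm:sieve}, it suffices to show that a sieve run on $E=E_\ell$ costs at most $(2w^\alpha-1)\,|E\triangle(-\infty,\theta)|$, where $\theta=\theta_\ell$.

For each left endpoint $s$ of $E$, mark the gap that ends at $s$ if $s\le\theta$, and otherwise mark the component that starts at $s$. At most $w$ pieces are marked, and they lie in $E\triangle(-\infty,\theta)$. The marked pieces are bounded, no two are adjacent, and every left endpoint of $E$ is an endpoint of one of them. In particular, every bounded unmarked piece has a marked neighbour.

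When a piece $P$ is flipped, we preserve these properties as follows.
\begin{itemize}
\item If $P$ is marked, we \emph{retire} it and leave the merged piece unmarked.
\item If $P$ is unmarked and has exactly one marked neighbour, we retire that neighbour and leave the merged piece unmarked.
\item If $P$ is unmarked and has two marked neighbours, we mark the merged piece.
\end{itemize}
In the first two cases the flip costs at most the length of the retired piece.

Suppose that a marked piece of length $W$ was formed from $u$ original marked pieces of total length $L$. The flips that formed it cost $W-L$ in total. We show by induction that $W\le u^\alpha L$. This is clear for $u=1$.

Consider a merge of two marked pieces with data $(W_1,u_1,L_1)$ and $(W_2,u_2,L_2)$, and put $\tau=u_1/(u_1+u_2)$. The flipped piece is a shortest one, so $W\le W_1+W_2+\min\{W_1,W_2\}$. By convexity, $\tau^{-\alpha}+(1-\tau)^{-\alpha}\ge2\cdot2^\alpha=3$, and each term is at least $1$. Hence
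\[
(u_1+u_2)^\alpha(L_1+L_2)\ \ge\ \tau^{-\alpha}W_1+(1-\tau)^{-\alpha}W_2\ \ge\ W_1+W_2+\min\{W_1,W_2\}\ \ge\ W.
\]
Forming and retiring a piece therefore costs at most $2W-L\le(2w^\alpha-1)L$. Summing over the retired pieces completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:overlap}]
Let $s\le s'$ be the first and last left endpoints of some $E_\ell$. Let $i$ be the first facility at $s$ and $j$ the last facility at $s'$. Since $h(s')\ge\ell>h(s-)$, the interval $[s,s']$ contains more seats than agents. Thus
\[
(j-i+1)k>r_j-r_i\ge(j-i)(1+\varepsilon)k.
\]
So $j-i<1/\varepsilon$, and $E_\ell$ has at most $j-i+1\le\lceil1/\varepsilon\rceil$ left endpoints.
\end{proof}

The lower bounds use the following pattern, adapted from \cite{RT}. Fix $\beta\in[\frac12,1)$ and put $D_g=(2+\beta)^g$. A \emph{block} of generation $0$ is an interval of length $1$. A block of generation $g+1$ consists of two \emph{sibling} blocks of generation $g$, separated by a gap of length $\beta D_g$. So a block of generation $p$ spans a length $D_p$ and consists of unit intervals $[a_j,b_j)$, $j=1,\dots,2^p$, listed from left to right.

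\begin{lemma}\label{lem:cantor}
Let $0\le\delta<(1-\beta)/2$, and let $|y_j-a_j|\le\delta$ for $j\le2^p$. Suppose that the intervals $[y_j,b_j)$ are consecutive components of $E$, and that the gaps on both sides of this group are longer than $D_p+1$. Then every sieve run on $E$ costs at least $2D_p-2^p(1+\delta)$.
\end{lemma}

\begin{proof}
While the group has a component, the two outer gaps are not flipped, and flips beyond them can only lengthen them. We claim that the components of the group are always hulls of blocks, with perturbed left endpoints. A hull of generation $g$ has length within $\delta$ of $D_g$. The gap between siblings of generation $g$ has length within $\delta$ of $\beta D_g$.

Let $g<p$ be the least generation of a current component. Its sibling is then a component too. The gap between them has length at most
\[
\beta D_g+\delta<\min\{D_g-\delta,\ \beta D_{g+1}-\delta\}.
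\]
So it is shorter than every component of the group and every gap of a later generation. The next flip in the group therefore merges two siblings of generation $g$, which proves the claim.

Eventually all inner gaps are filled, at a cost of at least $D_p-2^p-(2^p-1)\delta$. The whole hull is then deleted, at a cost of at least $D_p-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We build the profile in $\RR$ and rescale it into $[0,1]$. Let $m=2^p$ and $k\ge2$. Put $k-1$ agents at each $a_j$ and one at each $b_j$. Put the other $\Delta$ agents on the right, at distance more than $2D_p$ from the pattern and from one another. Then $0<\OPT_T\le m$.

Consider a greedy run of cost less than $2D_p$, for a placement $y_1\le\dots\le y_m$. No facility can serve one of the extra agents together with a second agent, so exactly the agents of the pattern are served. Every point strictly between $y_j$ and $a_j$ then separates at least $k-1$ matched pairs. Hence $|y_j-a_j|\le\delta:=2D_p/(k-1)$.

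For large $k$ we have $\delta<(1-\beta)/2$, and then $E_1=\bigcup_j[y_j,b_j)$. By Theorem~\ref{thm:sieve} and Lemma~\ref{lem:cantor}, the run costs at least $2D_p-m(1+\delta)$. So every greedy run costs at least $\big(2(1+\beta/2)^p-1-\delta\big)\OPT_T$. Since $(3/2)^p=m^\alpha$, it suffices to take $\beta$ close to $1$ and then $k$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $c=\kappa_z([a,b])$ and suppose that $\kappa_{z'}([a,b])>c$. Then $c<K$ and $[a,b]\ne[0,1]$, so $b-z<1$.

Let the true position of $i$ be $z$, and put $c$ other agents at $z$, ahead of her in the queue. If $a=0$, put the remaining agents at $z$ behind her. Otherwise put them at a point $v\in[0,2a-z)$, so close to $2a-z$ that $\kappa_z$ has no seat in $[\frac{v+z}2,a)$. In both cases $i$ has priority over the remaining agents at every seat in $[a,b]$.

Suppose that $i$ reports $z'$. Some seat in $[a,b]$ is not held by the $c$ agents ahead of her. By \eqref{eq:P}, she is served within distance $b-z$, so her utility is at least $1-(b-z)>0$.

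Suppose that she reports $z$ and is served within distance $b-z$. By \eqref{eq:P}, so are the $c$ agents ahead of her. One of these $c+1$ agents holds a seat outside $[a,b]$, and this seat must lie to the left of $a$. So $a>0$, and the seat is strictly closer to $v$ than to $z$. By \eqref{eq:P}, every agent at $v$ is served as well. Then all $n$ agents are served, contrary to $K<n$.

Hence reporting $z'$ is strictly better, which contradicts truthfulness. The argument does not use the preference for the left in ties, so it also proves the mirror statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We first recall, following \cite{Mou}, that $g:[0,1]^n\to[0,1]$ is a generalized median if and only if
\begin{equation}\label{eq:B}
g(z,\hat x_{-i})\text{ lies between }z\text{ and }g(z',\hat x_{-i})\qquad\text{for all }i,\ \hat x_{-i},\ z,\ z'.
\end{equation}
As a function of one report, a generalized median is the projection onto an interval, so it satisfies \eqref{eq:B}. Conversely, \eqref{eq:B} implies that
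\[
g(z,\hat x_{-i})=\min\big\{g(1,\hat x_{-i}),\ \max\{z,g(0,\hat x_{-i})\}\big\}.
\]
Expanding in every coordinate gives a generalized median, in which $a_S$ is the value of $g$ when the agents in $S$ report $0$ and the others report $1$.

Sufficiency, for $K\le n$, now follows from \eqref{eq:B} and Theorem~\ref{thm:mono}.

For necessity, use the notation of Lemma~\ref{lem:test}. We claim that every report $z\le t$ maximizes $\kappa_z([0,t])$ over all reports. This is trivial for $t=1$, so let $t<1$. For $z\le t/2$, apply the lemma to $[0,t]$. For $z=t$, apply its mirror statement to $[0,t]$, which is allowed because $2(1-t)>1-t$.

It remains to show that $z\mapsto\kappa_z([0,t])$ is locally constant, hence constant, on $(0,t)$. Given $z_0\in(0,t)$, choose $a\in(z_0/2,z_0)$ with $z_0-a<t-z_0$. For all $z$ near $z_0$, the lemma applies to both $[a,t]$ and $[a,1]$. Both counts are therefore maximal, and hence constant, near $z_0$. So is
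\[
\kappa_z([0,t])=K-\kappa_z([a,1])+\kappa_z([a,t]).
\]
This proves the claim. Symmetrically, every report $z\ge t$ maximizes $\kappa_z([t,1])$.

Write $s_r(z)$ for the $r$-th seat when $i$ reports $z$. The claim with $t=\max\{z,s_r(z')\}$ gives $s_r(z)\le\max\{z,s_r(z')\}$. Its mirror image gives $s_r(z)\ge\min\{z,s_r(z')\}$. So $s_r\circ M$ satisfies \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exch}]
For a permutation $\pi$, let $M^\pi(\vec x)=M(x_{(\pi(1))},\dots,x_{(\pi(n))})$. By Theorem~\ref{thm:char}, the seats of $M$ are generalized medians. A maximum of order statistics is an order statistic, so the seats of $M^\pi$ have the stated form. They are again generalized medians, so $M^\pi$ is truthful.

By exchangeability, the profile has the same law as its order statistics arranged by an independent uniform permutation. For a fixed placement, the SW does not depend on the agents' names. So the expected SW of $M$ is the average of those of the $M^\pi$, and one of these is at least as large.
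\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
\emph{Part (i).} Truthfulness follows from Theorem~\ref{thm:char}. Take a solution of cost $\OPT_T$. By uncrossing, we may assume that its served agents, in sorted order, form consecutive groups $G_1,\dots,G_m$ of size $k$, each with its own facility.

The $a$-th member of $G_j$ has rank between $(j-1)k+a$ and $(j-1)k+a+\Delta$. Since $2\lambda\le k-\Delta+1$, at least $\lambda$ members of $G_j$ lie weakly on each side of $y_j=x_{(r_j)}$. So, for almost every $t$, the number $c(t)$ of members that $t$ separates from $y_j$ is at most $k-\lambda$.

The number that $t$ separates from their optimal facility is $c(t)$ or $k-c(t)$, and $c(t)\le\rho\min\{c(t),k-c(t)\}$. Integrating over $t$ and summing over $j$ gives $T(\vec x,\vec y)\le\rho\,\OPT_T(\vec x)$. Now apply Theorem~\ref{thm:ot} with $w\le m$.

\medskip\emph{A property of randomized mechanisms.} Let $\Delta\ge1$, and let $M$ be truthful in expectation and $\Gamma$-approximate, with $\Gamma<\infty$. Sort its output as $y_1\le\dots\le y_m$. We describe profiles and thresholds in $\RR$ and embed them in $[0,1]$ by $\xi\mapsto\frac12+\eta\xi$, where $\eta\to0$. We use finitely many points, chosen independently of $\eta$, so their images lie in an interval $I$ of length $O(\eta)$.

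Every profile in $I$ has $\OPT=O(\eta)$. So for reports in $I$, the approximation guarantee gives $\EE[\max_j\mathrm{dist}(y_j,I)]=O(\eta)$. The expected utility of an agent in $I$ thus equals her probability of being served, up to $O(\eta)$. We claim:
\begin{quote}
$(*)$ If two report vectors have no agent at $t$ and the same agents to the left of $t$, then their values of $\PP(y_j\le t)$ differ by $O(\eta)$.
\end{quote}
It suffices to treat one agent $i$ who changes her report from $z$ to $z'$, on the same side of $t$. Consider the true profile with $i$ at $z$, with $c<K$ agents at $z$ ahead of her, and with all other agents at $2t-z$. Count a seat at $t$ as lying on the left side.

Then $i$ is served if and only if more than $c$ seats lie on her side of $t$. If they do, one of them is not held by the agents ahead of her, and \eqref{eq:P} shows that she is served. If they do not and she is served, then one of the $c+1$ agents at $z$ holds a seat on the other side. By \eqref{eq:P} all agents are then served, which is impossible.

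If $z<t$, take $c=jk-1$, so that she is served exactly when $y_j\le t$. If $z>t$, take $c=K-jk$, so that she is served exactly when $y_j>t$. By truthfulness, reporting $z'$ raises the probability of this event by at most $O(\eta)$. Exchanging $z$ and $z'$ proves $(*)$.

Call a profile \emph{clustered} if $m$ points carry exactly $k$ agents each and every other point carries fewer than $k$. Such a profile has $\OPT=0$, so $M$ almost surely puts one facility at each cluster.

\medskip\emph{Part (iii).} Let $\Delta\ge k$, and keep exactly the agents $1,\dots,k$ to the left of $t$. There is a clustered profile in which they form a cluster, and there $\PP(y_1\le t)=1$. Since $n-k\ge mk$ and $k\ge2$, there is also one in which they occupy distinct points and all $m$ clusters lie on the right. There $\PP(y_1\le t)=0$. This contradicts $(*)$ for small $\eta$.

\medskip\emph{Part (ii).} Let $1\le\Delta<k$ and $\bar m=2^p$, and take the pattern $[a_j,b_j)$, $j\le\bar m$. Add a point $b_0$ on its left, and increasing points $a_j=b_j$ on its right for $\bar m<j\le m$. Choose the added points at distance more than $D_p+2$ from the pattern and from one another. Let $\vec x$ have $\Delta$ agents at each $b_j$ for $0\le j\le m$, and a further $k-\Delta$ agents at each $a_j$ for $1\le j\le m$. Fix $0<\delta<(1-\beta)/2$.

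Exactly $(j-1)k+\Delta$ agents lie to the left of $a_j-\delta$. Without crossing this threshold, we can rearrange the agents into a clustered profile with $j-1$ clusters on the left. By $(*)$,
\[
\PP(y_j\le a_j-\delta)=O(\eta)\qquad(j\le m).
\]
For $j\le\bar m$, exactly $jk$ agents lie to the left of $a_j+\delta$. Rearranging into a clustered profile with $j$ clusters on the left gives
\[
\PP(y_j\le a_j+\delta)=1-O(\eta)\qquad(j\le\bar m).
\]
So, with probability $1-O(\eta)$, we have $y_j>a_j-\delta$ for all $j$ and $y_j\le a_j+\delta$ for all $j\le\bar m$.

On this event, $h\ge0$ on the intervals $[y_j,b_j)$ with $j\le\bar m$. Also, $h\le-\Delta$ between these intervals and along a length greater than $D_p+1$ on both sides of them. Lemma~\ref{lem:cantor} thus applies to each of the $\Delta$ levels $-\Delta<\ell\le0$. In the units of the pattern,
\[
\EE[C(\vec x,M(\vec x))]\ \ge\ (1-O(\eta))\,\Delta\,\big(2D_p-\bar m(1+\delta)\big).
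\]

For comparison, put each facility $j\le\bar m$ inside $[a_j,b_j]$, at distance $1-\beta$ from an endpoint with the larger number of agents. Put the other facilities at their clusters. Each facility then has its own $k$ agents within distance $\beta$, and all other agents at distance at least $1$. Every greedy run matches it to its own agents, so
\[
\OPT(\vec x)\le\bar m\big(\min\{\Delta,k-\Delta\}+(1-\beta)k\big).
\]
Let $\eta\to0$, then $\delta\to0$, and then $\beta\to1$. Since $D_p/\bar m\to\bar m^\alpha$, we obtain
\[
\Gamma\ge\frac{\Delta}{\min\{\Delta,k-\Delta\}}\,(2\bar m^\alpha-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
By the Glivenko--Cantelli theorem, the empirical distribution functions almost surely converge uniformly to $F$. Fix a sample for which they do. Along any sequence of values of $n$ tending to infinity, take placements $\vec y^{\,n}\to\vec y$ and any greedy runs for them, with costs $C_n$. We show that
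\begin{equation}\label{eq:conv}
C_n/n\longrightarrow\WW(\vec y).
\end{equation}
Let $H_n$ be the height function divided by $n$. By Theorem~\ref{thm:sieve}, $C_n/n=\int_{-1}^1c_n(\ell)\,d\ell$, where $c_n(\ell)$ is the cost of a sieve run on $\{H_n\ge\ell\}$. Each flip removes a left endpoint and costs at most $1$, so $0\le c_n\le m$. It therefore suffices to prove convergence for almost every $\ell$.

Write $q_J=\sum_{j\in J}q_j$. Exclude the finitely many levels $q_J-F(t)$ with $J\subseteq[m]$ and $t\in\{0,1,y_1,\dots,y_m\}$. For any other $\ell$, choose small disjoint intervals around the distinct points $y_j$.

On the interval around $y_j$, and for large $n$, the value $H_n(t)$ is close to $q_{J_n(t)}-F(y_j)$, where $J_n(t)=\{i:y_i^n\le t\}$. The latter expression is non-decreasing in $t$ and stays away from $\ell$. So $H_n$ crosses $\ell$ there at most once, upward, and does so exactly when $H_{\vec y}$ does.

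On each remaining stretch of the line, $H_n$ is non-increasing and converges uniformly to $H_{\vec y}$. The limit is strictly decreasing wherever it equals $\ell$. Thus, for large $n$, the endpoints of $\{H_n\ge\ell\}$ correspond one to one to those of $\{H_{\vec y}\ge\ell\}$, and converge to them.

The left endpoints of $\{H_{\vec y}\ge\ell\}$ are among the $y_j$. Its right endpoints have the form $F^{-1}(q_J-\ell)$, which is strictly decreasing in $\ell$. Each of the finitely many equations
\[
2F^{-1}(q_J-\ell)=y_i+y_j,\qquad F^{-1}(q_J-\ell)+F^{-1}(q_{J'}-\ell)=2y_j
\]
has at most one solution, and we exclude these levels too. Now no endpoint is equidistant from two endpoints of the opposite kind.

A sieve run matches left endpoints to right endpoints so that no two of opposite kinds are closer to each other than both are to their partners. In the absence of ties, only one matching has this property: it must contain a closest pair, which we can remove before repeating the argument. The property depends only on strict comparisons of distances, and these survive small perturbations. Hence $c(\{H_{\vec y}\ge\ell\})$ is well defined and $c_n(\ell)$ converges to it. This proves \eqref{eq:conv}.

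Let $\vec y^{\,l}\to\vec y$. By \eqref{eq:conv}, we can choose increasing $n_l$ such that the normalized cost of $\vec y^{\,l}$ with $n_l$ agents is within $1/l$ of $\WW(\vec y^{\,l})$. Applying \eqref{eq:conv} along this sequence shows that $\WW$ is continuous. Compactness of $[0,1]^m$ and \eqref{eq:conv} then give convergence uniformly over placements and greedy runs. Lemma~\ref{lem:greedy} transfers this to all pure equilibria.

The optimal SW divided by $n$ therefore tends almost surely to $Q-\min\WW$. This limit is at least $Q/2$, as placing all facilities at $\frac12$ shows. Since $F$ is continuous and strictly increasing, the output of the percentile mechanism tends almost surely to $\vec y^{\,*}$. The normalized SW of its worst equilibrium thus has the same limit. Bounded convergence gives the statement about expectations, and Theorem~\ref{thm:char} gives truthfulness.
\end{proof}

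\end{document}
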